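# Aggregating agents on someone else's agenda

Claude

*Autonomous unpublished manuscript*

Ingrid and Jomo are engineers who advise a river authority. The authority wants their collective credence in $X$, the proposition that a certain levee will fail within ten years. This ought to be easy, since each has credence 0.5 in $X$. They do disagree about $W$, the proposition that the mayor will be re-elected, but both regard $W$ as irrelevant to $X$, and both are coherent:

| | $XW$ | $X\overline W$ | $\overline XW$ | $\overline X\,\overline W$ |
|---|---|---|---|---|
| Ingrid | 0.45 | 0.05 | 0.45 | 0.05 |
| Jomo | 0.05 | 0.45 | 0.05 | 0.45 |

For each proposition it asks about, the authority takes the geometric mean of their credences, and it repairs the results if they are incoherent. This is what minimizing generalized Kullback-Leibler divergence recommends (Pettigrew 2019). The authority's chair decides which propositions to ask about. If she chooses $XW$ and $X\overline W$, each receives 0.15. These credences need no repair, and they entail a credence of 0.3 in $X$. If she chooses the other two propositions, the entailed credence is 0.7.

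How far can she go? We might expect her power to fade as the experts draw closer together. I will show that it does not. Any disagreement at all allows her to obtain any verdict. The size of the disagreement affects only how many questions she must ask, and I determine that number.

In section 1, I recall how divergences are used to aggregate credences and to fix them. In section 2, I introduce the chair's problem and relate it to earlier work. Section 3 contains the main results. Theorem 1 says that, unless the aggregate is exactly coherent, the chair can derive whatever she likes from a coherent part of it. Theorem 2 says that, if the aggregate violates additivity by at most $\delta$, the number of premises she needs is $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$. Theorem 3 says that she keeps her power even when the conclusion must itself be put to the experts, though the cost then rises to order $1/\delta^2$ under least squares. Proposition 4 shows that, for coherent agents, squared Euclidean distance is the one additive Bregman divergence that escapes. Section 4 considers what this means philosophically, and section 5 concludes. The proofs are in the Appendix.

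## 1 Aggregating and fixing on an agenda

An *agenda* $\mathcal F$ is a finite set of contingent propositions. Let $P_{\mathcal F}$ be the set of coherent credence functions on $\mathcal F$, that is, those that extend to probability functions on the algebra that $\mathcal F$ generates.

Suppose $\varphi$ is continuous and strictly convex on $[0,1]$, and twice continuously differentiable on $(0,1)$. For $0\le x\le1$ and $0<y<1$, let
$$\mathfrak d(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y).$$
Summing $\mathfrak d$ over the agenda gives the *additive Bregman divergence* $\mathfrak D$ generated by $\varphi$. We obtain squared Euclidean distance (SED) from $\varphi(x)=x^2$, and generalized Kullback-Leibler divergence (GKL) from $\varphi(x)=x\log x-x$.

Take agents $c_1,\dots,c_n$ with positive weights $\alpha_1,\dots,\alpha_n$ that sum to 1. Pettigrew (2019) studies the following three operations. The third generalizes a proposal of Osherson and Vardi (2006), and the second is a form of quasi-arithmetic pooling (Neyman and Roughgarden 2023).

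> **Fixing** $\ \mathrm{Fix}^{\mathcal F}_{\mathfrak D}(c)$ is the $p\in P_{\mathcal F}$ that minimizes $\sum_{A\in\mathcal F}\mathfrak d(p(A),c(A))$.
>
> **Aggregating** $\ \mathrm{Agg}_{\mathfrak D}(c_1,\dots,c_n)$ is the function $m$ for which $\varphi'(m(A))=\sum_k\alpha_k\varphi'(c_k(A))$.
>
> **Weighted Coherent Approximation** $\ \mathrm{WCAP}^{\mathcal F}_{\mathfrak D}(c_1,\dots,c_n)$ is the $p\in P_{\mathcal F}$ that minimizes $\sum_k\alpha_k\sum_{A\in\mathcal F}\mathfrak d(p(A),c_k(A))$.

Thus $\mathrm{Agg}_{\mathrm{SED}}$ takes weighted arithmetic means, which is linear pooling, while $\mathrm{Agg}_{\mathrm{GKL}}$ takes weighted geometric means. The difference between $\sum_k\alpha_k\mathfrak d(t,c_k(A))$ and $\mathfrak d(t,m(A))$ does not depend on $t$, so
$$\mathrm{WCAP}^{\mathcal F}_{\mathfrak D}=\mathrm{Fix}^{\mathcal F}_{\mathfrak D}\circ\mathrm{Agg}_{\mathfrak D}.$$
Notice that the aggregate credence $m(A)$ is the same whatever else is on the agenda. So we can think of $m$ as a single, possibly incoherent, credence function, parts of which the chair selects and sends to be fixed.

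## 2 Choosing the agenda

The chair needs a stock of propositions to choose from. Let it be a $\sigma$-algebra that carries atomless, countably additive probability measures $\pi_1,\dots,\pi_\ell$. Atomlessness holds, for instance, if the algebra describes an endless sequence of coin tosses that each measure treats as fair and as independent of other matters. I identify propositions whose difference is null for every $\pi_i$, so nothing below trades on null events. Write $z(A)=(\pi_1(A),\dots,\pi_\ell(A))$, and let $Z$ be the range of $z$.

**Definition 1** *A credence function $m$ on this algebra is* tame *if $m(A)=M(z(A))$ for some continuous $M:Z\to[0,1]$, with $m(\bot)=0$, $m(\top)=1$, and $0<m(A)<1$ for contingent $A$. Its* defect *is*
$$\delta(m)=\sup\{\,|m(A\vee B)-m(A)-m(B)|: A\text{ and }B\text{ are incompatible}\,\}.$$

Functions of this form are familiar as the vector measure games of Aumann and Shapley (1974). Coherent agents with atomless, countably additive credences and the same null events are tame: just take $\pi_k=c_k$. So are the incoherent agents we get by passing those credences through continuous increasing bijections of $[0,1]$, as in models of overconfidence. And if we pool tame agents by any continuous rule on $(0,1)^n$ that lies between the minimum and the maximum, the result is tame. This covers medians, averages of log odds, and every $\mathrm{Agg}_{\mathfrak D}$.

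**Definition 2** *Suppose $\mathcal G$ is an agenda and $q\in P_{\mathcal G}$. The agenda $\mathcal F$* forces *$q$ if $m$ is coherent on $\mathcal F$, and every coherent credence function on $\mathcal F\cup\mathcal G$ that agrees with $m$ on $\mathcal F$ agrees with $q$ on $\mathcal G$.*

On a forcing agenda there is nothing to fix, so it does not matter which method of fixing we favour.

Let's see how the chair can improve on her first attempt. She introduces a die with faces 0, 1, 2, 3, which both experts take to be fair and independent of $X$ and $W$. Let $U$ say that $X$ is true if and only if the die does not show 0. For $i=1,2,3$, let $H_i$ say that $X$ is true if and only if the die shows neither 0 nor $i$. She asks about five propositions:

| | $UW$ | $U\overline W$ | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|---|---|
| Ingrid | 0.45 | 0.05 | 0.5 | 0.5 | 0.5 |
| Jomo | 0.05 | 0.45 | 0.5 | 0.5 | 0.5 |
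| Aggregate | 0.15 | 0.15 | 0.5 | 0.5 | 0.5 |

The last row is coherent. It is what you believe if you take $X$, $W$ and the fair die to be independent, with credence 0.1 in $X$ and 0.5 in $W$. Moreover, writing $1_A$ for the truth value of $A$,
$$1_X=2\cdot 1_U-1_{H_1}-1_{H_2}-1_{H_3}+1.$$
So this agenda forces credence 0.1 in $X$. Three questions on which the experts agree have doubled the distortion.

It has long been known that linear pooling is essentially the only propositionwise rule that always preserves coherence (Aczél and Wagner 1980; McConway 1981). Dietrich and List (2017a,b) extend this to general agendas and to pooling on premises. Those results say that other rules go wrong for *some* group. They do not say what can be done to a *given* group. Pettigrew (2019, section 9) gives two coherent experts for whom adding a disjunction to the agenda changes the output of $\mathrm{WCAP}_{\mathrm{GKL}}$ in the second decimal place, and that example prompted my question. Hess and Levine (2024) study fixing on a given list of events, and consider different lists that carry the same content.

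The model for the answer is McKelvey's (1976) theorem that an agenda setter can typically lead a majority to any point in a policy space. Dietrich (2016) studies agenda manipulation for all-or-nothing judgments. I know of no earlier theorem that identifies the outcomes open to an agenda setter for credences, or the number of questions she needs.

## 3 The main results

Throughout this section, $m$ is tame and $\delta=\delta(m)$.

### 3.1 Leaving the conclusion off the agenda

**Theorem 1**

*(i) If $\delta=0$, then $m$ is coherent on every agenda, and the only credences that can be forced are its own.*

*(ii) If $\delta>0$, then for every agenda $\mathcal G$ and every $q\in P_{\mathcal G}$, some agenda forces $q$. It can be chosen so that all but at most $7|\mathcal G|$ of its members have probability $\frac12$ under every $\pi_i$.*

So there is no middle ground. If the agents are coherent, then to control one proposition the chair needs at most seven questions on which anyone's credence differs from $\frac12$. The remaining questions serve to amplify the effect of those seven, as $H_1,H_2,H_3$ did above. Our next result says how many she needs in all.

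**Theorem 2** *Suppose $\delta>0$ and $X$ is contingent.*

*(i) Every credence $q\in[0,1]$ in $X$ is forced by some agenda of size at most*
$$(2+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)},$$
*where the $o(1)$ term depends only on $\delta$ and vanishes as $\delta\to0$.*

*(ii) If $m$ is coherent on an agenda of size $N$, then its credences on that agenda are compatible with some credence in $X$ that lies within $135\,\delta\,(N+1)^{(N+3)/2}$ of $m(X)$.*

*Hence, for each fixed $\eta>0$, the bound in (i), including the constant 2, is asymptotically exact whenever $|q-m(X)|\ge\eta$.*

The answer is the same for every pooling rule and every number of agents. These matter only through $\delta$.

### 3.2 Putting the conclusion on the agenda

There is an obvious safeguard. We might insist that the experts be asked about $X$ itself, and allow the chair only to add further questions. Their credences in $X$ then count directly when the aggregate is fixed. This raises the chair's costs, but it does not stop her.

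**Theorem 3** *Suppose $\delta>0$ and $\mathfrak D$ is an additive Bregman divergence.*

*(i) For every agenda $\mathcal G$ and every $q\in P_{\mathcal G}$ with values in $(0,1)$, there is an agenda $\mathcal F\supseteq\mathcal G$ such that $\mathrm{Fix}^{\mathcal F}_{\mathfrak D}(m)$ agrees exactly with $q$ on $\mathcal G$.*

*Now let $\mathcal G=\{X\}$, and write $q$ for $q(X)$.*

*(ii) If $\varphi''\ge a>0$ and $\delta\le\frac13$, we can choose $\mathcal F$ so that, for an absolute constant $C$,*
$$|\mathcal F|\le\frac{C}{\delta^2}\left(1+\frac{|\varphi'(q)-\varphi'(m(X))|}{a}\right).$$

*(iii) If $\varphi''\le b$, every such $\mathcal F$ satisfies*
$$|\mathcal F|\ge\frac{2\,\mathfrak d(q,m(X))}{b\,(135\,\delta)^2}.$$

In particular, when we fix by SED, moving the credence in $X$ by a fixed amount takes $\Theta(\delta^{-2})$ questions.

### 3.3 Coherent agents

Suppose now that the agents are coherent, with $c_k=\pi_k$ and with the same null events. When does their aggregate have a positive defect?

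**Proposition 4** *Suppose the agents are not all identical. Then $\mathrm{Agg}_{\mathfrak D}(c_1,\dots,c_n)$ has defect zero iff $\mathfrak D$ is a positive multiple of* SED.

Thus, for every other additive Bregman divergence and every group that disagrees about anything, Theorems 1 and 3 put $\mathrm{WCAP}_{\mathfrak D}$ at the chair's disposal.

For GKL, $\varphi''$ is unbounded, so Theorem 3(iii) does not apply. But we can still find the chair's exact costs when the agents are close. Let $\bar c$ be their linear pool. Fix $\kappa>0$, and say that they *disagree at scale* $\varepsilon\le\frac12$ if

- $|c_k(A)-\bar c(A)|\le\varepsilon\,\bar c(A)$ for all $k$ and $A$, and
- $\sum_k\alpha_k(c_k(A)-\bar c(A))^2\ge\kappa\varepsilon^2$ for some $A$.

**Corollary 5** *Fix $\kappa,\eta>0$. Suppose the agents disagree at scale $\varepsilon$ and we aggregate by* GKL. *Suppose $q$ and $\bar c(X)$ lie in $[\eta,1-\eta]$ and differ by at least $\eta$. Then, as $\varepsilon\to0$:*

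*(i) the smallest agenda that forces credence $q$ in $X$ has size $(4+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$;*

*(ii) the smallest agenda that contains $X$, and on which $\mathrm{WCAP}_{\mathrm{GKL}}$ assigns $q$ to $X$, has size $\Theta(\varepsilon^{-4})$.*

## 4 The philosophical significance of the results

### 4.1 The size of the dilemma

Pettigrew argues that we should prefer SED and linear pooling because, beyond partitions, GKL leaves us with two answers and no way to choose. A defender of GKL might reply that the answers are close, and that we can tolerate a little indeterminacy. Theorem 3 blocks this reply. Until we restrict the agendas, every non-extreme coherent verdict is among the answers. Nor would another Bregman divergence do better, by Proposition 4.

It also does not help to check that fixing and aggregating cooperate. Suppose the agents are coherent and the agenda is a forcing one. Then fix-then-aggregate, aggregate-then-fix and WCAP all agree, and what they agree on entails whatever the chair intended.

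### 4.2 Slightly incoherent agents

The protection offered by SED depends on exact coherence. If the agents are tame but incoherent, their linear pool has a positive defect unless their errors cancel perfectly. The chair can then steer $\mathrm{WCAP}_{\mathrm{SED}}$ too.

Indeed, the theorems apply to a group of one. If you are tame and incoherent, however slightly, then every coherent verdict follows by the probability calculus from some *coherent* subset of your credences. This qualifies the thought that incoherence comes in degrees (De Bona and Staffel 2017). A smaller defect does not shrink the set of conclusions to which you can be led. It only increases the number of premises required, and by Theorem 2 it does so very slowly.

### 4.3 Restraining the chair

My chair knows the experts' credences, and she may ask artificial questions. So the results are best read as showing that an aggregation method needs an account of which agendas are legitimate.

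Some restrictions work. If the agenda must be a partition and the agents disagree at scale $\varepsilon$, then $\mathrm{WCAP}_{\mathrm{GKL}}$ gives every disjunction of cells a credence within a factor $e^{\varepsilon^2}$ of the linear pool. This follows by normalizing inequality (4) below. A limit on the number of questions also works, provided that the conclusion is one of them: by Corollary 5, that proviso raises the cost from less than logarithmic in $1/\varepsilon$ to order $\varepsilon^{-4}$. I have not determined how much power the chair retains if the agenda must be closed under Boolean operations.

## 5 Conclusion

For tame credences, either the propositionwise aggregate is exactly coherent or whoever picks the questions can pick the answer. With defect $\delta$, she needs about $2\log(1/\delta)/\log\log(1/\delta)$ questions if she may omit the conclusion. Under least squares, she needs on the order of $\delta^{-2}$ if she may not.

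## 6 Appendix: Proofs

### 6.1 Three published results

We use the following.

- **Lyapunov (1940).** Given finitely many atomless finite measures, an event $E$, and weights $t_1,\dots,t_s\ge0$ that sum to 1, there is a partition $E_1,\dots,E_s$ of $E$ with $\nu(E_j)=t_j\nu(E)$ for each of the measures $\nu$.
- **Alon and Vũ (1997).** The largest absolute value of an entry in the inverse of an invertible $N\times N$ matrix of 0s and 1s is $N^{(1/2+o(1))N}$.
- **Kalton and Roberts (1983).** Suppose $m$ is a real function on an algebra of sets, with $m(\emptyset)=0$ and $|m(A\cup B)-m(A)-m(B)|\le\delta$ for disjoint $A,B$. Then there is a finitely additive real function within $45\delta$ of $m$ everywhere.

The use of Lyapunov's theorem in opinion pooling goes back to Mongin (1995); see also Gilboa, Samet and Schmeidler (2004). Marinacci (2000) shows that such measures are determined by the events to which they assign a fixed probability, an idea that lies behind Lemma 9.

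Given a finite partition and, for each cell, chances for finitely many outcomes, Lyapunov's theorem lets us subdivide the cells so that all the measures in play respect those chances. I call this *running a lottery*. A *fresh die* is a uniform lottery run on the atoms of the algebra generated by all the propositions introduced so far. Under every measure in play, it is fair and independent of those propositions.

A *simple* function is a measurable function with finitely many values. If $f$ is simple with values in $[0,1]$, a lottery with chance $f$ yields a proposition $A$ with $\pi_i(A)=\int f\,d\pi_i$ for all $i$. We write $m(f)$ for $m(A)$. This depends only on those integrals, and it does so continuously. In particular, $m(\frac12)\in(0,1)$ is the credence that $m$ gives to a fair coin's landing heads. We also write $S_A=2\cdot1_A-1$.

### 6.2 Five useful lemmas

**Lemma 6** *Let $f,f'$ be simple functions with values in $[0,1]$.*

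*(i) If $f+f'\le1$, then $|m(f+f')-m(f)-m(f')|\le\delta$. In particular, $|m(\frac12)-\frac12|\le\delta/2$.*

*(ii) If $L\ge1$, then $m(f/L)\le\delta+2/L$.*

*(iii) On every finite subalgebra, some probability function $\pi^\circ$ is within $135\delta$ of $m$ everywhere.*

*Proof.* (i) Run a lottery with chances $f$, $f'$ and $1-f-f'$.

(ii) By (i), $m(f/2)\le m(f)/2+\delta/2$. By induction, $m(2^{-j}f)\le2^{-j}+\delta$. Choose $j$ with $2^j\le L<2^{j+1}$, and apply this to $2^jf/L$.

(iii) This is trivial if $45\delta\ge1$. Otherwise, take the additive $\nu$ given by Kalton and Roberts. Since $0\le m\le1$ and $m(\top)=1$, the negative part of $\nu$ has mass at most $45\delta$, and the positive part has mass within $45\delta$ of 1. Discarding the negative part changes each value by at most $45\delta$, and so does normalizing what remains. $\Box$

From now on, assume $\delta>0$. Let $K$ be the least positive integer with $1/K\le m(\frac12)\le1-1/K$. Then $K\ge2$, and $K\le3$ if $\delta\le\frac13$.

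A *wedge* consists of six simple functions $f_1,\dots,f_6$ with values in $(0,1)$, together with signs $e_1,\dots,e_6$, three positive and three negative, such that $\sum_je_jf_j=0$. Its *gap* is $\sum_je_jm(f_j)$.

**Lemma 7** *There is a family of wedges, with fixed signs and indexed by $(0,1]^2$, on which each $m(f_j)$ varies continuously and the gap takes values both above $\delta/2$ and below $-\delta/2$.*

*Proof.* Choose incompatible $A,B$ with $|m(A\vee B)-m(A)-m(B)|>\delta/2$. For small $\gamma>0$, let $f=(1-\gamma)1_A+\gamma/3$ and $f'=(1-\gamma)1_B+\gamma/3$. Put
$$\Delta(s)=m(sf+sf')-m(sf)-m(sf').$$
By continuity, $|\Delta(1)|>\delta/2$ when $\gamma$ is small enough, and $\Delta(s)\to0$ as $s\to0$. The wedge with index $(s,t)$ consists of $s(f+f'),sf,sf'$ with signs $+,-,-$, and $t(f+f'),tf,tf'$ with signs $-,+,+$. Its gap is $\Delta(s)-\Delta(t)$. $\Box$

**Lemma 8** *Suppose $q\in P_{\mathcal G}$, the simple functions $f_1,\dots,f_s$ take values in $(0,1)$, and $t_1,\dots,t_s\in[0,1]$. Then there are distinct contingent propositions $A_1,\dots,A_s$ outside $\mathcal G$, and an atomless probability measure $p$, such that $p$ agrees with $q$ on $\mathcal G$ and, for all $i$ and $j$,*
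$$\pi_i(A_j)=\int f_j\,d\pi_i,\qquad p(A_j)=t_j.$$

*Proof.* Take a finite partition on whose cells the $f_j$ and the members of $\mathcal G$ are constant. Run a lottery that makes the $A_j$ true independently, with chances $f_j$. Since $0<f_j<1$, each atom of the algebra generated by $\mathcal G$ is compatible with each assignment of truth values to the $A_j$.

Extend $q$ to that algebra. Give each conjunction of an atom and an assignment the probability it would have if the atom were drawn from $q$ and the $A_j$ were drawn independently with chances $t_j$. Spread this probability over the conjunction in proportion to $\sum_i\pi_i$. The result is $p$. $\Box$

Once $p$ has been chosen, *the measures* are $p,\pi_1,\dots,\pi_\ell$, and lotteries are run for all of them. A proposition is *even* if all the measures give it probability $\frac12$.

**Lemma 9** *Suppose $h$ is an integer-valued simple function and $r$ is an integer with $0<h<r$. Then there are $r$ distinct contingent propositions $H_1,\dots,H_r$, different from all those introduced so far, such that $\sum_i1_{H_i}=h$ and $\nu(H_i)=\frac1r\int h\,d\nu$ for each of the measures $\nu$.*

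*Proof.* Count the level sets of $h$ among the propositions introduced so far, and roll a fresh $r$-sided die. Let $H_i$ be true when the die shows one of $i,i+1,\dots,i+h-1$, modulo $r$. The two equations follow at once. On each earlier atom, the $H_i$ correspond to distinct, nonempty, proper arcs of the cycle of faces, which gives the remaining claims. $\Box$

**Lemma 10** *There are positive numbers $L_N\ge N^{(1/2-o(1))N}$, for $N\ge2$, with the following property. For every proposition $X$, there are a proposition $U$ and even propositions $H_2,\dots,H_N$ such that $S_X$ is a linear combination of $S_U,S_{H_2},\dots,S_{H_N}$, and, for each of the measures $\nu$,*
$$\nu(U)=\tfrac12+\frac{\nu(X)-\frac12}{L_N}.$$

*Proof.* Let $V_0$ be an extremal matrix of order $N-1$ in the theorem of Alon and Vũ. Let $J$ be the all-ones matrix of that order, and put
$$V=\begin{pmatrix}1&\mathbf 1^{\mathsf T}\\ \mathbf 1&J-2V_0\end{pmatrix}.$$
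The entries of $V$ are $\pm1$. The Schur complement of its top left entry is $-2V_0$, so $V$ is invertible and the lower right block of $V^{-1}$ is $-\frac12V_0^{-1}$. By permuting the columns of $V$, we may suppose that the first row $w$ of $V^{-1}$ contains an entry of absolute value $N^{(1/2+o(1))N}$. By changing the signs of rows of $V$, we may suppose that $w\ge0$.

Let $L_N=\sum_iw_i$. The rows $v_i$ of $V$ satisfy $\sum_iw_iv_i=(1,0,\dots,0)$. On both $X$ and $\overline X$, run a lottery that selects $i$ with chance $w_i/L_N$. When $i$ is selected, set
$$(S_U,S_{H_2},\dots,S_{H_N})=S_X\,v_i.$$
Under $\nu$, this vector has expectation $\big((2\nu(X)-1)/L_N,0,\dots,0\big)$, which gives the stated probabilities. Finally, $\lambda=V^{-1}\mathbf 1$ has inner product 1 with every $v_i$. So its inner product with the displayed vector is $S_X$. $\Box$

### 6.3 Proof of Theorem 1

Part (i) holds because a tame function with defect zero is a finitely additive probability function. We prove (ii) in four steps.

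*Step 1: choosing $p$.* Let $N$ be least such that $L=L_N>\max(1,1/\delta)$. For each $X\in\mathcal G$, put
$$f_0=\tfrac12\left(1-\tfrac1L\right)+\frac{1_X}{L},\qquad u=\tfrac12+\frac{q(X)-\frac12}{L}.$$
The function $f_0$ takes values in $(0,1)$. Both $f_0$ and the constant $\frac12$ are obtained by adding to $\frac12(1-\frac1L)$ a function with values in $[0,1/L]$. So Lemma 6(i) and (ii) give
$$|m(f_0)-m(\tfrac12)|\le2\delta+(\delta+2/L)\le5\delta.$$
Both $m(\frac12)$ and $u$ are within $\delta/2$ of $\frac12$. Hence $|u-m(f_0)|\le6\delta$. By Lemma 7 and the intermediate value theorem, there is a wedge with
$$12\sum_{j=1}^6e_jm(f_j)=u-m(f_0).\tag{1}$$
Also, by the choice of $K$, there is $\beta\in[0,1]$ with
$$\frac1{2K}+\left(1-\frac1K\right)\beta=m(\tfrac12).\tag{2}$$

Apply Lemma 8 once, to the following functions. For each $X\in\mathcal G$, use its seven functions $f_0,\dots,f_6$, with $t_j=m(f_j)$, and call the resulting propositions $A_0,\dots,A_6$. In addition, use the constant function $\frac12$, with value $\beta$, and call the resulting proposition $B$.

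Call a contingent proposition $A$ *good* if $p(A)=m(A)$. The $A_j$ are good. Say that a function is *settled at cost $k$* if it is a linear combination of the constant 1 and the indicators of at most $k$ good propositions. We will show that each $1_X$ is settled.

*Step 2: turning even propositions into good ones.* Suppose $H$ is even, and $E$ is the proposition that a fresh $K$-sided die shows a given face. Let
$$H^*=(H\wedge E)\vee(B\wedge\overline E).$$
Every $\pi_i$ gives $H^*$ probability $\frac12$, so $m(H^*)=m(\frac12)$. By (2), $p(H^*)=m(\frac12)$ as well. So $H^*$ is good, and so likewise is $(\overline H)^*$. Now
$$1_{H^*}-1_{(\overline H)^*}=S_H1_E,\qquad 1_{H^*}+1_{(\overline H)^*}=1_E+2\cdot1_{B\wedge\overline E}.$$
Summing the first identity over the faces shows that $S_H$ is settled at cost $2K$.

The right side of the second identity does not depend on $H$. So, given $k$ even propositions and a single $E$ from a die that is fresh for all of them, the $k$ functions $S_H1_E$ are jointly settled at cost $k+1$. We use each $H^*$, together with one $(\overline H)^*$.

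*Step 3: settling functions with expectation zero.* Suppose $g$ is integer-valued, $|g|<r$ for an integer $r$, and all the measures give $g$ expectation zero. Apply Lemma 9 to $h=g+r$, with $2r$ in place of $r$. This gives $2r$ even propositions with $2g=\sum_iS_{H_i}$. By Step 2, $g$ is settled at cost $4Kr$.

*Step 4: amplifying.* Fix $X\in\mathcal G$, and take $U,H_2,\dots,H_N$ from Lemma 10. Let
$$g=1_U-1_{A_0}-12\sum_{j=1}^6e_j1_{A_j}.$$
Each $\pi_i$ gives $g$ expectation zero, since $\pi_i(U)=\int f_0\,d\pi_i$ and $\sum_je_jf_j=0$. So does $p$, by (1), since $p(U)=u$. As $|g|<38$, Step 3 shows that $S_U$ is settled at cost $7+152K$.

Let $E$ be a face of a fresh $K$-sided die. The functions
$$KS_U1_E-S_U\qquad\text{and}\qquad KS_X1_E-S_X$$
are integer-valued, have absolute value less than $K$, and have expectation zero under all the measures. So each is settled at cost $4K^2$. The first shows that $S_U1_E$ is settled. By Step 2, the functions $S_{H_j}1_E$ are jointly settled at cost $N$. Multiplying the linear relation of Lemma 10 by $1_E$ then settles $S_X1_E$. The second displayed function now settles $S_X$. The total cost is at most
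$$N+7+152K+8K^2.\tag{3}$$

Let $\mathcal F$ consist of the good propositions used for the various $X\in\mathcal G$. On $\mathcal F$, $m$ equals $p$, so it is coherent. Each $1_X$ is a linear combination of 1 and indicators of members of $\mathcal F$, so every coherent extension gives $X$ the value $p(X)=q(X)$. Apart from the $A_j$, every member of $\mathcal F$ has the form $H^*$, and so has probability $\frac12$ under every $\pi_i$. $\Box$

### 6.4 Proof of Theorem 2

(i) When $\delta\le\frac13$, we have $K\le3$, so (3) is $N+O(1)$. Since $L_N\ge N^{(1/2-o(1))N}$, the least $N$ with $L_N>1/\delta$ is at most $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$.

(ii) Let the agenda be $\{A_1,\dots,A_N\}$, and work in the finite algebra that it generates with $X$. Since $m$ is coherent on the agenda, deleting a member whose indicator is a linear combination of 1 and the other indicators does not change which probability functions agree with $m$. So we may assume that $1,1_{A_1},\dots,1_{A_N}$ are linearly independent.

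The compatible credences in $X$ form an interval $[q_-,q_+]$. By linear programming duality,
$$q_-=\max\Big\{\lambda_0+\sum_{j=1}^N\lambda_jm(A_j)\ :\ \lambda_0+\sum_{j=1}^N\lambda_j1_{A_j}\le1_X\Big\}.$$
By linear independence, the maximum is attained at a vertex. That vertex solves an invertible system of $N+1$ equations whose coefficients and right sides are 0 or 1. Cramer's rule and Hadamard's inequality give $|\lambda_j|\le(N+1)^{(N+1)/2}$.

Integrate the constraint against the function $\pi^\circ$ of Lemma 6(iii). We obtain
$$q_-\le\pi^\circ(X)+135\,\delta\,N(N+1)^{(N+1)/2}\le m(X)+135\,\delta\,(N+1)^{(N+3)/2}.$$
The same argument, with the inequalities reversed, bounds $q_+$ from below. This proves (ii).

Finally, an agenda that forces a credence at least $\eta$ away from $m(X)$ must satisfy $(N+1)^{(N+3)/2}\ge\eta/(135\delta)$. Taking logarithms gives $N\ge(2-o(1))\log(1/\delta)/\log\log(1/\delta)$. $\Box$

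### 6.5 Proof of Theorem 3

(i) For $0<x<1$ and real $\tau$, let $T_\tau(x)$ be the unique $t\in[0,1]$ that minimizes $\mathfrak d(t,x)+\tau t$. It is continuous in $x$. Let $\sigma(\tau)$ be the supremum of $|T_{\pm\tau}(x)-x|$ over $x$ and both signs.

For $t$ strictly between $x$ and $T_{\pm\tau}(x)$, we have $|\varphi'(t)-\varphi'(x)|\le|\tau|$. Since $\varphi'$ is strictly increasing, its increase over subintervals of $(0,1)$ of any fixed length is bounded away from zero. So $\sigma(\tau)\to0$ as $\tau\to0$. If $\varphi''\ge a$, then $\sigma(\tau)\le|\tau|/a$.

For each $X\in\mathcal G$ we build a block $\mathcal F_X$ of new propositions, each with a sign.

*Step 1: choosing the numbers.* Put $\theta=\varphi'(q(X))-\varphi'(m(X))$. Choose a positive even integer $Q$ such that $\tau=\theta/Q$ satisfies
$$\sigma:=\sigma(\tau)\le\frac{\delta}{80K}.$$
Let $R=\lceil6Q/\delta\rceil$, $r=8KR$, and $t_\pm=T_{\pm\tau}(m(\frac12))$. Since $\delta\le2$, we have $R\ge3Q$ and $\sigma\le1/(2K)$. So there is $\beta\in[0,1]$ with
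$$\frac1{2K}+\left(1-\frac1K\right)\beta=t_-.$$

Form a list of functions $f_j$ with signs $e_j$. It contains $2Q$ copies of $\frac14+\frac121_X$, with positive sign, and $R$ copies of a wedge from Lemma 7. Thus $\sum_je_jf_j=Q1_X+Q/2$. Consider
$$\Phi=Qq(X)+\frac Q2-\sum_je_jT_{e_j\tau}(m(f_j))-r(t_+-t_-)$$
as a function of the index of the wedge. It is continuous.

The first two terms, together with the $2Q$ copies, contribute at most $3Q/2$ in absolute value. The wedges contribute $-R$ times the gap, with error at most $6R\sigma$. The last term has absolute value at most $16KR\sigma$. So $\Phi$ differs from $-R$ times the gap by at most
$$\frac{3Q}2+(6+16K)R\sigma\le\frac{R\delta}4+\frac{R\delta}4.$$
By Lemma 7, $\Phi$ takes both signs. Choose a wedge for which $\Phi=0$.

*Step 2: choosing the propositions.* Apply Lemma 8 once, to the lists for all $X\in\mathcal G$. For each $X$, obtain propositions $A_j$ from the $f_j$, with $p(A_j)=T_{e_j\tau}(m(f_j))$. Also obtain a proposition $B$ from the constant $\frac12$, with $p(B)=\beta$. Put
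$$g=Q1_X+\frac Q2-\sum_je_j1_{A_j},\qquad h'=4R+8R(K-1)1_B,\qquad h=h'+g.$$
Then $|g|\le3Q/2+3R<4R$, so $h$ and $h'$ are integer-valued and lie strictly between 0 and $r$.

Each $\pi_i$ gives $g$ expectation zero, and so gives both $h$ and $h'$ expectation $r/2$. Under $p$, $h'$ has expectation $rt_-$. Since $\Phi=0$, $h$ has expectation $rt_+$.

Apply Lemma 9 to $h$, and give the resulting propositions $H_i$ positive sign. Apply it to $h'$, and give the resulting propositions $H'_i$ negative sign. Then $m(H_i)=m(H'_i)=m(\frac12)$, while $p(H_i)=t_+$ and $p(H'_i)=t_-$.

Let $\mathcal F_X$ consist of the $A_j$, the $H_i$ and the $H'_i$, and write $e_A$ for the sign of $A$. We have arranged that
$$\sum_{A\in\mathcal F_X}e_A1_A=Q1_X+\frac Q2,\qquad p(A)=T_{e_A\tau}(m(A))\ \text{ for all }A\in\mathcal F_X.$$
By Lemmas 8 and 9, the blocks are disjoint from each other and from $\mathcal G$. Let $\mathcal F$ be the union of $\mathcal G$ and the blocks.

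*Step 3: checking that $p$ is the fix.* Every $p'\in P_{\mathcal F}$ satisfies, for each block,
$$\sum_{A\in\mathcal F_X}e_A\tau\,p'(A)-\theta p'(X)=\theta/2.$$
So, up to a constant independent of $p'$, the divergence from $p'$ to $m$ on $\mathcal F$ equals
$$\sum_{X\in\mathcal G}\Big(\big[\mathfrak d(p'(X),m(X))-\theta p'(X)\big]+\sum_{A\in\mathcal F_X}\big[\mathfrak d(p'(A),m(A))+e_A\tau\,p'(A)\big]\Big),$$
where $\theta$ and $\tau$ depend on $X$. By the choice of $\theta$, the first bracket is uniquely minimized at $p'(X)=q(X)=p(X)$. By the definition of $T$, each other bracket is uniquely minimized at $p'(A)=p(A)$. Since $p$ is coherent, its restriction to $\mathcal F$ is $\mathrm{Fix}^{\mathcal F}_{\mathfrak D}(m)$.

(ii) Here $K\le3$ and $\sigma\le|\theta|/(aQ)$, so we can take $Q\le2+240|\theta|/(a\delta)$. The agenda has $1+2Q+6R+2r$ members. This is $O(Q/\delta)$, which gives the bound.

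(iii) Take $\pi^\circ$ from Lemma 6(iii). The fix gives $X$ credence $q$, and its divergence to $m$ is no greater than that of $\pi^\circ$. Since $\mathfrak d(x,y)\le\frac b2(x-y)^2$,
$$\mathfrak d(q,m(X))\le\sum_{A\in\mathcal F}\mathfrak d(\pi^\circ(A),m(A))\le|\mathcal F|\,\frac b2\,(135\delta)^2.\qquad\Box$$

### 6.6 Proof of Proposition 4

If $\mathfrak D$ is a positive multiple of SED, the aggregate $m$ is the linear pool, which is coherent.

Conversely, suppose $\delta=0$. Choose $A$ such that the numbers $x_k=c_k(A)$ are not all equal, and let $y=m(A)$. By Lemma 6(i) and continuity, $m(t+s1_A)=t+sy$ whenever $s,t\ge0$ and $s+t\le1$. That is,
$$\sum_k\alpha_k\varphi'(t+sx_k)=\varphi'(t+sy)\qquad\text{for }s\ge0,\ 0<t<1-s.$$
Differentiate from the right at $s=0$, at a point $t$ where $\varphi''(t)>0$. This gives $y=\sum_k\alpha_kx_k$.

Now let $\psi$ be the convolution of $\varphi'$ with a smooth probability density supported on $[-\gamma,\gamma]$. For $\gamma<t<1-\gamma$ and small $s\ge0$, the displayed identity holds with $\psi$ in place of $\varphi'$. Differentiating it twice at $s=0$ gives
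$$\psi''(t)\Big(\sum_k\alpha_kx_k^2-y^2\Big)=0.$$
The second factor is the variance of the $x_k$, which is positive. So $\psi$ is affine. Letting $\gamma\to0$ shows that $\varphi'$ is affine, and hence that $\mathfrak D$ is a positive multiple of SED. $\Box$

### 6.7 Proof of Corollary 5

For contingent $A$, write $x=\bar c(A)$ and $c_k(A)=x(1+t_k)$. Then $|t_k|\le\varepsilon$ and $\sum_k\alpha_kt_k=0$. Let $v=\sum_k\alpha_kt_k^2$. For $|t|\le\frac12$, we have $t^2/3\le t-\log(1+t)\le t^2$. Therefore
$$m(A)=xe^{-u},\qquad\text{where } v/3\le u\le v\le\varepsilon^2.\tag{4}$$
It follows that $xv/4\le\bar c(A)-m(A)\le\varepsilon^2$. Since $\bar c$ is additive, $\delta\le2\varepsilon^2$.

For some $A$, we have $x^2v\ge\kappa\varepsilon^2$. For that $A$,
$$\delta\ge1-m(A)-m(\overline A)\ge\bar c(A)-m(A)\ge\kappa\varepsilon^2/4.$$
So $\delta=\Theta(\varepsilon^2)$. For small $\varepsilon$, we also have $|q-m(X)|\ge\eta/2$ and $m(X)\ge\eta/2$. Part (i) now follows from Theorem 2. The upper bound in (ii) follows from Theorem 3(ii), since $\varphi''\ge1$ and $|\log(q/m(X))|$ is bounded.

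For the lower bound in (ii), note that (4) gives
$$\mathfrak d(\bar c(A),m(A))=x(u-1+e^{-u})\le\varepsilon^4/2$$
for every contingent $A$. If $X\in\mathcal F$ and the fix gives $X$ credence $q$, then comparing the fix with the coherent function $\bar c$ yields
$$\frac{\eta^2}8\le\frac{(q-m(X))^2}2\le\mathfrak d(q,m(X))\le|\mathcal F|\,\frac{\varepsilon^4}2.\qquad\Box$$

## References

Aczél, J., & Wagner, C. (1980). A characterization of weighted arithmetic means. *SIAM Journal on Algebraic and Discrete Methods*, 1, 259–260.

Alon, N., & Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 133–160.

Aumann, R. J., & Shapley, L. S. (1974). *Values of Non-Atomic Games*. Princeton University Press.

De Bona, G., & Staffel, J. (2017). Graded incoherence for accuracy-firsters. *Philosophy of Science*, 84, 189–213.

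Dietrich, F. (2016). Judgment aggregation and agenda manipulation. *Games and Economic Behavior*, 95, 113–136.

Dietrich, F., & List, C. (2017a). Probabilistic opinion pooling generalized. Part one: General agendas. *Social Choice and Welfare*, 48, 747–786.

Dietrich, F., & List, C. (2017b). Probabilistic opinion pooling generalized. Part two: The premise-based approach. *Social Choice and Welfare*, 48, 787–814.

Gilboa, I., Samet, D., & Schmeidler, D. (2004). Utilitarian aggregation of beliefs and tastes. *Journal of Political Economy*, 112, 932–938.

Hess, R., & Levine, L. (2024). How to quantify the coherence of a set of beliefs. arXiv:2412.02777.

Kalton, N. J., & Roberts, J. W. (1983). Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the American Mathematical Society*, 278, 803–816.

Lyapunov, A. A. (1940). Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4, 465–478.

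Marinacci, M. (2000). A uniqueness theorem for convex-ranged probabilities. *Decisions in Economics and Finance*, 23, 121–132.

McConway, K. J. (1981). Marginalization and linear opinion pools. *Journal of the American Statistical Association*, 76, 410–414.

McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory*, 12, 472–482.

Mongin, P. (1995). Consistent Bayesian aggregation. *Journal of Economic Theory*, 66, 313–351.

Neyman, E., & Roughgarden, T. (2023). From proper scoring rules to max-min optimal forecast aggregation. *Operations Research*, 71. arXiv:2102.07081.

Osherson, D., & Vardi, M. Y. (2006). Aggregating disparate estimates of chance. *Games and Economic Behavior*, 56, 148–173.

Pettigrew, R. (2019). Aggregating incoherent agents who disagree. *Synthese*, 196, 2737–2776. Section numbers refer to arXiv:1709.03981.
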